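# H^∞ Bounds for Least-Squares Estimators with Ordered Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

With respect to filtered output errors, the RLS algorithm and the Kalman filter have H^∞ norm at most 2. We determine what replaces this bound when the estimator forgets. Suppose that older data are always discounted at least as fast as newer data, as with sliding windows, forgetting factors, resetting and log-concave tapers. We show that the norm is then at most $\sqrt n+4$ for every linear time-varying model with $n$ states. No excitation, stability or boundedness assumption is needed. The bound is sharp up to the additive constant, since finite windows of large effective length reach $\sqrt n$ in the limit. We also find the worst-case norm of each nonincreasing log-concave window to within an absolute factor, and we bound the prediction errors. A by-product is an asymptotically sharp bound in Steklov's problem for Lebesgue measure plus a measure of finite Hankel rank.

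## 1 Introduction

Worst-case analysis asks how much an estimator can amplify disturbances about which nothing is assumed. For least squares with growing memory the answer has been known since the 1990s. An estimator that must track changes, however, has to forget, and many ways of doing so are in use [4,5,6]. Finite-memory filters are often recommended for their robustness [7]. This paper studies what forgetting costs in the worst case.

Consider the real or complex model

$$x_t=F_tx_{t-1}+G_tu_t,\qquad y_t=H_tx_t+v_t,\qquad 0\le t\le N,\qquad x_{-1}=0. \tag{1.1}$$

The state has $n\ge1$ components, and the matrices are known but otherwise arbitrary. The unknown disturbance is $d_t=(u_t,v_t)$, with $u_0$ accounting for the initial state. The Recursive-Least-Squares (RLS) problem is the case in which $F_t=I$, $G_0=\sqrt\mu\, I$, $G_t=0$ for $t\geq1$, and $H_t=h_t$ is a row vector. The state is then a fixed vector $x$, and the disturbance energy is $\mu^{-1}|x|^2+\|v\|_2^2$.

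At time $t$ the estimator minimizes

$$V_t(\hat u)=\sum_{j=0}^t w(t,j)\left(|\hat u_j|^2+|y_j-H_j\hat x_j|^2\right), \tag{1.2}$$

where $\hat x$ is the state driven by $\hat u$. We call the weights *ordered* if

$$w(t,t)=1,\qquad w(t+1,j)=\lambda(t,j)\,w(t,j),\qquad 0\le\lambda(t,0)\le\dots\le\lambda(t,t)\le1. \tag{1.3}$$

This covers constant and variable forgetting factors, resetting, and sliding windows whose left end never moves backwards. A sliding window gives the unconstrained moving-horizon estimator without arrival cost. A fixed window $w(t,j)=w_{t-j}$ with $w_0=1$ is ordered when it is nonincreasing and log-concave. Examples are the one-sided rectangular, triangular, Hann, Gaussian and exponential windows.

Let $\hat x_{t|t}$ be the value of $\hat x_t$ at a minimizer of $V_t$. The *filtered error* $H_t(x_t-\hat x_{t|t})$ does not depend on the choice of minimizer, because $w(t,t)=1$.

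Let $V_t^-$ be (1.2) without the term $j=t$, and let $\hat x_{t|t-1}$ be the value of $\hat x_t$ at a minimizer of $V_t^-+|\hat u_t|^2$. The *prediction error* is $H_t(x_t-\hat x_{t|t-1})$. In statements about prediction, and only there, we assume that $\hat x_{t|t-1}$ is unique. Write $\hat x_t=\Phi_t\hat u$, let $R_t$ be the matrix of the quadratic part of $V_t^-+|\hat u_t|^2$, and set

$$P_t=\Phi_tR_t^\dagger\Phi_t^*,\qquad r=\max_t\|I+H_tP_tH_t^*\|.$$

For RLS this is the usual matrix $P_t=\big(w(t,0)\mu^{-1}I+\sum_{j<t}w(t,j)h_j^*h_j\big)^{-1}$.

Let $T_f$ and $T_p$ map $d$ to the filtered and prediction errors. Their H^∞ norms are defined by $\|T\|_\infty=\sup_{d\ne0}\|Td\|_2/\|d\|_2$. For comparison, the LMS algorithm with a small enough step has prediction gain at most one [3]. Hassibi and Kailath proved the following for least squares [1,2].

**Theorem 1.1 (Growing Memory)** *If $w(t,j)\equiv1$, then $\|T_f\|_\infty\le2$ and $\|T_p\|_\infty\le\sqrt r+1$.*

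One way to see this is that each observation raises the minimum cost, and the increases add up to at most $\|d\|_2^2$. With forgetting the minimum cost also falls, so the same disturbance can raise it many times. The question is how many.

We shall show that the answer is essentially $n$. We are not aware of an earlier H^∞ bound for sliding-window least squares that is uniform in both the model and the window length. The robustness guarantees for generalized forgetting in [8] are ultimate bounds on the parameter error under persistent excitation. The matrix-weighted inequalities of [9,10] can be read as input-independent bounds for least-squares fits, with constants depending on $n$. They concern dyadic intervals, which are nested or disjoint, whereas sliding windows overlap.

## 2 H^∞ Bounds

The upper bounds below do not depend on $N$, so they also hold over an infinite horizon. Proofs are given in Section 3.

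**Theorem 2.1 (Upper Bounds)** *Let $c_n=(n+3\sqrt n+7)^{1/2}$, so that $c_n\le\sqrt n+3$. For every model (1.1) and all ordered weights,*

$$\|T_f\|_\infty\le c_n+1\le\sqrt n+4 .$$

*If the predictions are unique, then also $\|T_p\|_\infty\le c_n\sqrt r+1$.*

These bounds hold for every pair of ordered weights and disturbance. The energy inequalities therefore remain true when ordered weights are chosen from the observations, for instance by a change detector.

The ordering in (1.3) cannot simply be dropped. Take RLS with $n=1$ and $h_t=1$, keep sample 0 forever, and discard every other sample after one use. A unit impulse $v_0$ then causes an error of size $(2+\mu^{-1})^{-1}$ at every later time.

We turn to fixed windows. Let $w_0=1,w_1,w_2,\dots$ be nonincreasing, log-concave and not constant. Thus the ratios $q_k=w_{k+1}/w_k$, taken to be $0$ when $w_k=0$, are nonincreasing and have a limit $q<1$. Define

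$$\bar L=\sum_{k\ge0}w_k,\qquad \kappa=(1-q)\bar L .$$

So $\kappa$ is the effective length of the window times its fastest rate of forgetting. We have $\kappa\ge1$, with equality only for $w_k=q^k$. Every finite window has $\kappa=\bar L$. Let $\gamma(n,w)$ be the supremum of $\|T_f\|_\infty$ over all $N$ and all models with $n$ states.

**Theorem 2.2 (Upper and Lower Bounds for a Given Window)** *For every such window,*

$$\tfrac1{30}\sqrt{\min(n,\kappa)}\ \le\ \gamma(n,w)\ \le\ \min\left(\sqrt n+4,\ \sqrt\kappa+1\right).$$

*Moreover, for each $n$ and $\eta>0$ there is a $\kappa_0$ such that $\gamma(n,w)\ge\sqrt n-\eta$ for every such window with $\kappa\ge\kappa_0$. Both lower bounds hold already for RLS.*

**Corollary 2.1 (Finite Windows)** *For fixed $n$, along any sequence of finite nonincreasing log-concave windows with $\bar L\to\infty$,*

$$\sqrt n\le\liminf\gamma(n,w)\le\limsup\gamma(n,w)\le\sqrt n+4 .$$

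Exponential and sliding windows of comparable length are often treated as interchangeable. In the worst case they are very different. The exponential window keeps the energy gain of at most 4 from Theorem 1.1. A long finite window has worst-case energy gain $n+O(\sqrt n)$, and no log-concave taper reduces the leading term. A family of such windows, finite or infinite, admits a bound independent of $n$ exactly when $\kappa$ stays bounded.

The method also applies to orthogonal polynomials, which are the finite-memory whitening filters of a stationary process. Steklov conjectured that these polynomials stay bounded when the weight is bounded below. Rakhmanov disproved this [11], and Aptekarev, Denisov and Tulyakov showed that the worst case at degree $k$ is of order $\sqrt k$ [12]. For a signal of finite order in white noise, the order takes the place of the degree.

**Theorem 2.3 (Steklov's Problem for Finite Order)** *Let $\nu$ be a finite positive measure on the unit circle whose Hankel matrix $[\int z^{i+j+1}d\nu]_{i,j\ge0}$ has rank at most $n$. The orthonormal polynomials $\phi_k$ of $\frac{d\theta}{2\pi}+\nu$ satisfy*

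$$|\phi_k(\zeta)|^2\le n+2\sqrt n+2\qquad\text{for all }k\ge0\text{ and }|\zeta|=1 .$$

For example, $\nu$ may have density $|g|^2$ with $g$ rational of degree $n$ and without poles in the closed disc. It may also consist of $n$ arbitrary point masses. The leading term is sharp, since $n$ large masses at roots of unity give values approaching $n+1$ [12, proof of Theorem 2.1].

## 3 Proofs

### 3.1 Reduction to cost increments

Put $E_t=\min V_t$, $E_t^-=\min V_t^-$ and $\Delta_t=E_t-E_t^-$. Taking $\hat u=u$ gives

$$0\le\Delta_t\le E_t\le\sum_{j\le t}w(t,j)|d_j|^2. \tag{3.1}$$

At a minimizer of $V_t$ we have $V_t^-\ge E_t^-$. Hence $|y_t-H_t\hat x_{t|t}|^2\le\Delta_t$.

Uniqueness of the prediction means that $\ker R_t\subset\ker\Phi_t$. With $\rho_t=y_t-H_t\hat x_{t|t-1}$ it follows that

$$\Delta_t=\min_z\left(z^*R_tz+|\rho_t-H_t\Phi_tz|^2\right)=\rho_t^*(I+H_tP_tH_t^*)^{-1}\rho_t\ge|\rho_t|^2/r .$$

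Each error equals the corresponding residual minus $v_t$. By the triangle inequality,

$$\sum_t\Delta_t\le c^2\|d\|_2^2\ \text{ for all }d\quad\Longrightarrow\quad\|T_f\|_\infty\le c+1,\quad\|T_p\|_\infty\le c\sqrt r+1. \tag{3.2}$$

Let $\mathcal S$ be the space of disturbances that produce the output $y\equiv0$, and set $w(t,j)=0$ for $j>t$. Writing $s_j=d_j-(\hat u_j,\,y_j-H_j\hat x_j)$ in (1.2), we obtain

$$E_t=\min_{s\in\mathcal S}\sum_jw(t,j)|d_j-s_j|^2 . \tag{3.3}$$

The same formula without the term $j=t$ gives $E_t^-$.

Say that a subspace of $Z^-\oplus Z^+$ has *coupling at most $n$* if it contains a subspace of codimension at most $n$ of the form $\mathcal S^-\oplus\mathcal S^+$, with $\mathcal S^\pm\subset Z^\pm$. Split the disturbances into their parts at times $j\le\tau$ and $j>\tau$. If $s\in\mathcal S$ produces the state $x_\tau=0$, then each of its two parts lies in $\mathcal S$ and produces $x_\tau=0$. So $\mathcal S$ has coupling at most $n$ at every cut $\tau$. This is the standard description of the state dimension (see [13]), and it is the only property of the model that we shall use.

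### 3.2 A single cut

The next lemma is the main step. While weight is removed on one side of a cut and added on the other, disjoint stretches of time share a total excess gain of at most $n$.

**Lemma 3.1** *Let $Z^\pm$ be finite-dimensional Hilbert spaces, and let $\mathcal S\subset Z^-\oplus Z^+$ have coupling at most $n$. For $A\ge0$ on $Z^-$ and $B\ge0$ on $Z^+$ put*

$$J(A,B)=\min_{s\in\mathcal S}\,(d-s)^*(A\oplus B)(d-s).$$

*Suppose that $A_1\ge\dots\ge A_m\ge0$ and $0=B_0\le B_1\le\dots\le B_m$. For any family of disjoint integer intervals $\mathcal I=[a,b]\subset[1,m]$ there are numbers $\xi_{\mathcal I}\ge0$ with $\sum\xi_{\mathcal I}\le n$ such that, for all $d$,*

$$\sum_{t\in\mathcal I}\big[J(A_t,B_t)-J(A_t,B_{t-1})\big]\le(1+\xi_{\mathcal I})\,J(A_a,B_b). \tag{3.4}$$

**Proof.** *Step 1: replacing weights by projections.* Put $A_{m+1}=0$ and define

$$U(z^-,z^+)=\Big(\big((A_k-A_{k+1})^{1/2}z^-\big)_{k=1}^m,\ \big((B_k-B_{k-1})^{1/2}z^+\big)_{k=1}^m\Big).$$

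Call the two groups of components old and new. Let $\mathcal C(i,t)$ be the space of vectors that are orthogonal to $U\mathcal S$ and supported on the old components $k\ge i$ and the new components $k\le t$. Let $Q(i,t)$ be the orthogonal projection onto it. The squared norm of $Uz$ on these components is $z^*(A_i\oplus B_t)z$. Therefore

$$J(A_i,B_t)=|Q(i,t)Ud|^2 .$$

The spaces $\mathcal C(i,t)$ decrease in $i$ and increase in $t$. Hence $\Pi_t=Q(t,t)-Q(t,t-1)$ is an orthogonal projection, and the summand in (3.4) equals $|\Pi_tUd|^2$. Put $M=\sum_{t=1}^m\Pi_t$.

*Step 2: the trace of $M$.* Write $\mathcal C=\mathcal C(1,m)$, $\mathcal C^-=\mathcal C(1,0)$, $\mathcal C^+=\mathcal C(m+1,m)$ and $p=\dim\mathcal C^+$. Write also $\mathcal S=(\mathcal S^-\oplus\mathcal S^+)+X$ with $\dim X\le n$.

If $(c^-,c^+)\in\mathcal C$, then $(c^-,0)$ is orthogonal to $U(\mathcal S^-\oplus\mathcal S^+)$. At most $n$ further linear conditions make it orthogonal to $UX$ as well. When they hold, $(c^-,0)\in\mathcal C^-$ and $(0,c^+)\in\mathcal C^+$. Thus $\dim\mathcal C\le\dim\mathcal C^-+p+n$.

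Since $\mathcal C(t,t-1)=\mathcal C(t,t)\cap\mathcal C(1,t-1)$, the quotient $\mathcal C(t,t)/\mathcal C(t,t-1)$ embeds in $\mathcal C(1,t)/\mathcal C(1,t-1)$. Summing dimensions gives

$$\operatorname{tr}M\le\dim\mathcal C-\dim\mathcal C^-\le p+n .$$

*Step 3: the eigenvalues of $M$.* Rearranging the sum,

$$M=Q(m,m)-Q(1,0)+\sum_{t=1}^{m-1}\big[Q(t,t)-Q(t+1,t)\big]\ \ge\ Q(m,m)-Q(1,0).$$

The space $\mathcal C^+$ lies in $\mathcal C(m,m)$ and is orthogonal to $\mathcal C(1,0)$. So $c^*Mc\ge|c|^2$ on $\mathcal C^+$, and $M$ has at least $p$ eigenvalues that are $\ge1$. With $(\cdot)_+$ denoting the positive part,

$$\operatorname{tr}(M-I)_+=\operatorname{tr}M-\sum_i\min(\lambda_i(M),1)\le n. \tag{3.5}$$

*Step 4: sharing the excess.* Put $M_{\mathcal I}=\sum_{t\in\mathcal I}\Pi_t$ and $\xi_{\mathcal I}=(\|M_{\mathcal I}\|-1)_+$. The block Gram matrix $\Gamma=[\Pi_t\Pi_{t'}]$ has the same nonzero eigenvalues as $M$. Its principal block indexed by $\mathcal I$ has norm $\|M_{\mathcal I}\|$.

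For each $\mathcal I$ with $\xi_{\mathcal I}>0$, take a unit top eigenvector $g_{\mathcal I}$ of that block and extend it by zeros. These vectors are orthonormal, so by (3.5),

$$\sum\xi_{\mathcal I}=\sum g_{\mathcal I}^*(\Gamma-I)g_{\mathcal I}\le\operatorname{tr}(\Gamma-I)_+\le n .$$

Finally, the range of $M_{\mathcal I}$ lies in $\mathcal C(a,b)$. Hence $M_{\mathcal I}\le(1+\xi_{\mathcal I})Q(a,b)$, which gives (3.4). ∎

### 3.3 Proof of Theorem 2.1

*Step 1: dividing time into blocks.* For $\mathcal I=[a,b]$ let $w_{\mathcal I}(j)=\max_{t\in\mathcal I}w(t,j)$. This equals $w(a,j)$ for $j<a$, one for $j\in\mathcal I$, and zero for $j>b$. Let $\Lambda(\mathcal I)$ be the least constant such that

$$\sum_{t\in\mathcal I}\Delta_t\le\Lambda(\mathcal I)\sum_jw_{\mathcal I}(j)|d_j|^2\qquad\text{for all }d.$$

By (3.1), $\Lambda([a,a])\le1$ and $\Lambda([a,b+1])\le\Lambda([a,b])+1$.

Set $\theta=1+\sqrt n$. Divide $[0,N]$ from left to right into blocks, ending each block as soon as $\Lambda\ge\theta$. Every block then has $\Lambda<\theta+1$, and every block except possibly the last has $\Lambda\ge\theta$. By (3.2) it suffices to prove that, for each $\tau$,

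$$\sum_{\text{blocks }\mathcal I}\Lambda(\mathcal I)\,w_{\mathcal I}(\tau)\le c_n^2. \tag{3.6}$$

Fix $\tau$. Blocks that end before $\tau$ contribute nothing, and the block containing $\tau$ contributes at most $\theta+1$. Denote the later blocks, if any, by $\mathcal I_i=[a_i,b_i]$ for $1\le i\le k$. Put

$$\Lambda_i=\Lambda(\mathcal I_i),\qquad\alpha_i=w(a_i,\tau),\qquad\beta_i=w(b_i,\tau)\ \ (i<k),\qquad\beta_k=0 .$$

Then $1\ge\alpha_1\ge\beta_1\ge\alpha_2\ge\cdots$, so $\sum_i(\alpha_i-\beta_i)\le1$.

*Step 2: applying the lemma at the cut $\tau$.* For the times $t>\tau$ with $w(t,\tau)>0$, define

$$A_t=\operatorname{diag}\Big(\frac{w(t,j)}{w(t,\tau)}I\Big)_{j\le\tau},\qquad B_t=\operatorname{diag}\Big(\frac{w(t,j)}{w(t,\tau)}I\Big)_{j>\tau},$$

and put $B_\tau=0$. From time $t$ to time $t+1$, the entry with index $j\le t$ is multiplied by $\lambda(t,j)/\lambda(t,\tau)$. By (1.3), $A_t$ is therefore nonincreasing and $B_t$ is nondecreasing.

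Setting the entry $j=t$ of $B_t$ to zero leaves a matrix that is still $\ge B_{t-1}$. So (3.3) gives

$$\Delta_t\le w(t,\tau)\big[J(A_t,B_t)-J(A_t,B_{t-1})\big].$$

Apply Lemma 3.1, with time counted from $\tau$, to the blocks that have $\beta_i>0$. Bounding $J$ by its value at $s=0$, we find

$$\sum_{t\in\mathcal I_i}\Delta_t\le\alpha_i(1+\xi_i)J(A_{a_i},B_{b_i})\le\frac{\alpha_i(1+\xi_i)}{\beta_i}\sum_jw_{\mathcal I_i}(j)|d_j|^2 .$$

Put $\xi_i=0$ when $\beta_i=0$. Then for all $i$,

$$\Lambda_i\beta_i\le(1+\xi_i)\alpha_i,\qquad\text{and}\qquad\sum_i\xi_i\le n. \tag{3.7}$$

*Step 3: summation.* By (3.7),

$$(\Lambda_i-1)\alpha_i\le(\theta+1)(\alpha_i-\beta_i)+\xi_i .$$

For $i<k$ we have $\Lambda_i\ge\theta$, and so

$$\Lambda_i\alpha_i\le\frac\theta{\theta-1}\big[(\theta+1)(\alpha_i-\beta_i)+\xi_i\big].$$

This also holds for $i=k$, because $\beta_k=0$ and $\Lambda_k<\theta+1$. The left side of (3.6) is therefore at most

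$$\theta+1+\frac{\theta(\theta+1+n)}{\theta-1}=n+3\sqrt n+5+\frac2{\sqrt n}\le c_n^2 .\qquad∎$$

**Remark.** Some implementations of RLS keep the regularizer $\mu^{-1}|x|^2$ forever. The bounds of Theorem 2.1 then hold for the gain from $v$, that is, for $x=0$, with $P_t$ formed from that regularizer. To see this, treat $u_0$ as a separate component of $Z^+$. Its normalized weight $1/w(t,\tau)$ is nondecreasing, $d$ vanishes on it, and $\dim\mathcal S=n$, so the proof is unchanged.

### 3.4 Proof of Theorem 2.2

Put $\delta=1-q$, so that $\kappa=\delta\bar L$.

*Upper bound.* Since $w_{k+1}\ge qw_k$, we have $E_t^-\ge qE_{t-1}$. By (3.1),

$$\sum_t\Delta_t\le E_N+\delta\sum_{t<N}E_t\le\sum_j\Big(w_{N-j}+\delta\sum_{k<N-j}w_k\Big)|d_j|^2\le\kappa\|d\|_2^2 .$$

The last step uses $w_i\le\delta\sum_{k\ge i}w_k$. Now apply (3.2) and Theorem 2.1.

*Lower bounds.* We construct an RLS problem in which one noise impulse causes $m$ further bursts of error.

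Log-concavity gives $w_{ik}\le w_k^i$, and hence $(1-w_k)\bar L\le k$. Thus

$$w_k\ge1-k/\bar L. \tag{3.8}$$

Choose $a>0$, an integer $\ell\ge1$, and numbers $0<\varepsilon\le W$. Put

$$g=\Big\lceil\frac2\delta\ln\frac{2W}\varepsilon\Big\rceil,\qquad D=\ell+g,\qquad c=\ell+1+2\ln\frac{2W}\varepsilon ,$$

so that $D\le c/\delta$. Let $0\le m\le n-1$ be an integer with $mc<\kappa$. By (3.8), $w_{mD}\ge1-mc/\kappa>0$.

Choose $K\ge mD$ with $w_K>0$ and $q_K\le1-\delta/2$. For a finite window the last nonzero lag will do, and for an infinite window any large $K$ will do. Then $q_K^{\,g}\le\varepsilon/(2W)\le\frac12$.

Shift the time origin so that negative times are available. Let $b_0,\dots,b_{n-1}$ be the coordinate row vectors. All inputs are zero except for the following:

- the input $b_0$ at time $0$;
- for $1\le i\le m$, an *anchor* $\sqrt{W/w_K}\,b_i$ at the negative time $(i-1)D+\ell-K$;
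- for $1\le i\le m$, *probes* $\sqrt a\,(b_0-b_i)$ at the times $(i-1)D+k$, $1\le k\le\ell$.

Take $x=0$, $v_0=1$ and all other $v_t=0$. The disturbance has unit energy. As $\mu\to\infty$ the filtered outputs converge to those of the unregularized problem, which we now solve. Denote the estimated coordinates by $z_0,\dots,z_{n-1}$.

At time $0$ the error has modulus one. Consider the time $t=(i-1)D+k$ of a probe. Coordinates with index greater than $i$ are decoupled from the rest.

For $1\le i'<i$, anchor $i'$ has age at least $K+(i-i')g$. Its coefficient in the cost is thus at most $Wq_K^{(i-i')g}$. Minimizing over $z_{i'}$ leaves a nonnegative multiple of $z_0^2$. The choice $z_{i'}=z_0$ shows that this multiple is at most the anchor's coefficient. These contributions add up to $\beta z_0^2$ with $0\le\beta\le\varepsilon$.

The remaining cost is

$$\alpha(1-z_0)^2+\beta z_0^2+p(z_0-z_i)^2+W'z_i^2 .$$

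Here $1-mc/\kappa\le\alpha\le1$ and $0<p\le ak$. Also $W'\ge W$, because anchor $i$ has age at most $K$. At the minimum,

$$z_0-z_i=\frac{\alpha}{(\alpha+\beta)(1+p/W')+p},$$

and the squared error is $a(z_0-z_i)^2$. Consequently

$$\gamma(n,w)^2\ge1+m\Big(1-\frac{mc}\kappa\Big)^2\sum_{k=1}^\ell\frac a{\big[(1+\varepsilon)(1+ak/W)+ak\big]^2}. \tag{3.9}$$

First take $a=\ell=\varepsilon=W=1$, so that $c<4$, and take $m=\min(n-1,\lfloor\kappa/8\rfloor)$. Then (3.9) gives

$$\gamma(n,w)^2\ge1+m/100\ge\min(n,\kappa)/800,$$

which implies the first lower bound.

For the second, note that $\int_0^\infty(1+s)^{-2}ds=1$. The sum in (3.9) can therefore be brought arbitrarily close to 1 by taking $a$ and $\varepsilon$ small, then $\ell$ large, and then $W$ large. These choices fix $c$ independently of the window. Now take $m=n-1$ and let $\kappa$ be large. ∎

### 3.5 Proof of Theorem 2.3

Fix $k$ and $\zeta$, and put $L=k+1$. In $L^2(\nu)$ define

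$$\mathcal H^-=\operatorname{span}\{z^j:1-k\le j\le0\},\qquad\mathcal H^+=\operatorname{span}\{z^j:1\le j\le L\},\qquad\mathcal H=\mathcal H^-+\mathcal H^+ .$$

For an interval $\mathcal J\subset[1-k,L]$, let $\Sigma$ be the Gram matrix of $\{z^j\}_{j\in\mathcal J}$ in $L^2(\nu)$, and let $y=(\bar\zeta^{\,j})_{j\in\mathcal J}$. Then

$$\min_{f\in\mathcal H}\Big(\|f\|^2+\sum_{j\in\mathcal J}|\bar\zeta^{\,j}-\langle f,z^j\rangle|^2\Big)=y^*(I+\Sigma)^{-1}y=\sum_{l<|\mathcal J|}|\phi_l(\zeta)|^2 . \tag{3.10}$$

The second equality holds because both sides are the squared norm of evaluation at $\zeta$ on the polynomials of degree less than $|\mathcal J|$ in $L^2(\frac{d\theta}{2\pi}+\nu)$. Taking $f=0$ shows that (3.10) is at most $|\mathcal J|$.

Let $\mathcal S$ consist of the vectors $\big(f,(\langle f,z^j\rangle)_j\big)$ with $f\in\mathcal H$. Write $f=f^-+f^\perp$, with $f^-\in\mathcal H^-$ and $f^\perp\perp\mathcal H^-$. Assign $f^-$ and the coordinates $j\le0$ to $Z^-$, and the rest to $Z^+$. The coordinates $j\le0$ depend only on $f^-$. If $f^-\perp\mathcal H^+$, then the coordinates $j\geq1$ depend only on $f^\perp$. By the rank assumption this requires at most $n$ linear conditions, so $\mathcal S$ has coupling at most $n$.

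For $1\le t\le L$, let $A_t\oplus B_t$ give weight one to $f$ and to the coordinates in $[t-k,t]$, and weight zero to the others. Put $B_0=0$ and $d=\big(0,(\bar\zeta^{\,j})_j\big)$. By (3.10), every summand in (3.4) equals $|\phi_k(\zeta)|^2$. This includes $t=1$, since the minimizer in (3.10) for $\mathcal J=[1-k,0]$ has $f^\perp=0$.

Let $p=\lceil\sqrt n\rceil$, and split $[1,L]$ into at most $p$ intervals of length at most $\lceil L/p\rceil$. Adding the inequalities (3.4) gives

$$L|\phi_k(\zeta)|^2\le(n+p)\big(k+\lceil L/p\rceil\big)\le L(n+p)(1+1/p)\le L\big(n+2\sqrt n+2\big).\qquad∎$$

## 4 Example

The inputs in Section 3.4 may differ greatly in size. For the rectangular window, the growth $\sqrt n$ occurs already with periodic inputs of unit magnitude and a constant measurement bias. The following example adapts the roots-of-unity construction of [12].

Let $n\ge2$. The inputs cycle through the $n+1$ vertices of a regular simplex on the unit sphere of $\mathbb R^n$, and each vertex is held for $m$ samples. Take a rectangular window of length $nm$, with $x=0$ and $v_t\equiv1$. The inputs in every full window span $\mathbb R^n$.

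The only constraint on the fitted values at the vertices is that they sum to zero. Suppose that a fraction $s$ of the current holding period has elapsed. The current vertex then has relative weight $s$, the oldest has weight $1-s$, and the others have weight one. The residuals sum to $n+1$ and are inversely proportional to these weights. After the initial transient, the fitted current output is therefore

$$e(s)=1-\frac{(n+1)(1-s)}{1+(n-1)s(1-s)} .$$

As $N\to\infty$ and then $m\to\infty$, the ratio of error energy to disturbance energy tends to

$$\int_0^1e(s)^2ds=\frac{(n+1)^2(n+1-2I_n)}{(n-1)(n+3)}-(n+1)I_n+1,\qquad I_n=\frac{2\operatorname{arccosh}\frac{n+1}2}{\sqrt{(n-1)(n+3)}} .$$

This is $n-2\ln n+O(1)$. Table 4.1 compares its square root with the upper bounds.

| $n$ | Sliding window, gain on this disturbance | Upper bound $c_n+1$ | Exponential window, upper bound |
|---|---|---|---|
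| 16 | 3.44 | 6.92 | 2 |
| 64 | 7.58 | 10.75 | 2 |
| 256 | 15.71 | 18.64 | 2 |
| 1024 | 31.81 | 34.57 | 2 |

Table 4.1: Filtered-error gain of RLS for the simplex inputs.

The same inputs show that the leading factor $\sqrt{nr}$ in the prediction bound cannot be reduced. Take $m=1$, $\mu=1$ and a window of length $n+1$. Each input is minus the sum of the previous $n$, which gives $r=n+1$. After the transient every predicted output equals $-n$. The gain on this disturbance thus tends to $n$, while Theorem 2.1 gives the upper bound $n+O(\sqrt n)$.
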